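\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\fil}{fill}
\DeclareMathOperator{\conv}{conv}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\bone{{\boldsymbol 1}}

\begin{document}
\begin{frontmatter}
\title{Solving Continuous Low-Rank Quadratic Knapsack Problems with $3n/2+o(n)$ Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much must be learned about the linear term of a continuous rank-one quadratic knapsack problem in order to solve it exactly.
The $n$ coefficients are integers that can be examined only by comparing one of them with a number.
We give a randomized two-phase algorithm that always finds an optimal solution and uses $n+\min\{k,n-k\}+O(n^{0.98})$ comparisons on average, where $k$ is the number of variables at their upper bounds.
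The same bound holds for any fixed rank and any fixed number of knapsack constraints.
For integer data, the rank, the number of constraints and the bit length may all grow like a small power of $n$.
The leading term is optimal, even if arbitrary yes/no questions about single coefficients are allowed.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The continuous quadratic knapsack problem of rank $r$ with $m$ knapsack constraints is
\begin{equation}\label{eqn:problem}
\begin{aligned}
\text{minimize}\quad & \tfrac12\|Mx\|^2-c^\top x,\\
\text{subject to}\quad & Ax=b,\quad 0\le x\le u,
\end{aligned}
\end{equation}
where $M\in\RR^{r\times n}$, $A\in\RR^{m\times n}$ and $u>0$.
We assume that it is feasible and put $d=r+m\ge1$.
For $r=0$ it is a linear program with bounded variables.
For $M=\bone^\top$ and $A=a^\top$ it is the rank-one quadratic knapsack problem (R1QKP).

Sharkey et al.\ \cite{SRG} treat a class of nonseparable knapsack problems, and their method solves R1QKP in $O(n^2\log n)$ time.
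Monabbati \cite{Mon} describes the solution of the Lagrangian subproblem through the sorted order of the numbers $c_i+\lambda a_i$, and follows this order by a plane sweep in $\lambda$.
Megiddo and Tamir \cite{MT} use multidimensional search \cite{Meg} to solve separable convex quadratic programs with a fixed number of constraints in linear time.
After the substitution $s=Mx$ their approach applies to \eqref{eqn:problem}, with a constant that grows rapidly with $d$.
All these methods do arithmetic with the full value of every $c_i$.

Sharp constants are known for selecting the $k$ largest of $n$ numbers, which is R1QKP with $a=u=\bone$ and $b=k$.
Floyd and Rivest \cite{FR} use $n+\min\{k,n-k\}+o(n)$ pairwise comparisons on average, and Cunto and Munro \cite{CM} show that this is optimal.
Rauh and Arce \cite{RA} adapt the sampling idea to weighted medians.
In higher dimension, Clarkson \cite{Cla} samples the constraints of a linear program.
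Portnoy and Koenker \cite{PK} use a sample to guess most residual signs in quantile regression, with an analysis under statistical assumptions.
Agrawal et al.\ \cite{AWY} compare each coefficient of a packing program with one learned price and obtain an approximate solution.

The solution structure in \cite{Mon} uses most of the $c_i$ only through their position relative to a threshold.
This suggests a question: how many comparisons of the $c_i$ with thresholds are needed to solve the problem exactly?

We suppose that $M,A,b,u$ are known and that the $c_i$ are hidden integers with $|c_i|\le2^\beta$.
A \emph{comparison} asks whether $c_i>t$, or whether $c_i<t$, for a chosen index $i$ and number $t$.
If $c_i$ is the private unit profit of an agent, a comparison is an offer at price $t$, answered by one bit.
We count comparisons only, and all other computation is free.
For a small absolute constant $\delta>0$, we assume $1\le\beta\le n^\delta$ and consider two cases.
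\begin{description}
\item[Case I.] $d$ is fixed, and the entries of $M,A,b,u$ are arbitrary real numbers.
\item[Case II.] $d\le n^\delta$, and these entries are integers of absolute value at most $2^\beta$.
\end{description}

We show that in both cases $3n/2+o(n)$ comparisons suffice on average, and that $3/2$ is the best possible constant.
Thus the quadratic term, the knapsack constraints and the length of the numbers have no effect on the leading term.
To our knowledge this is new for every $d\ge2$, for linear programs as well as for R1QKP.

The argument for selection does not extend to $d\ge2$.
Each variable now defines a hyperplane in the space of multipliers, and a sample need not yield a region that contains the optimal multipliers and avoids most hyperplanes.
For example, among lines tangent to a circle, every unsampled line cuts the polygon formed by the sampled ones.
We therefore use thresholds that may later prove insufficient.
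A theorem on committee selection \cite{JMW} lets us choose them so that repairing them is cheap.

In Section~\ref{sec:structure} we study the dual problem and find an order in which the variables can be settled.
In Section~\ref{sec:algorithm} we give the algorithm.
Its first phase predicts almost all variables, and its second phase computes and certifies an exact solution.
In Section~\ref{sec:lower} we prove the lower bound.

\section{Solution structure of the dual problem}\label{sec:structure}

Throughout, $n$ is large, and we call the indices $i$ \emph{items}.
The symbol $\lesssim$ hides a polynomial in $\log n$, depending on $d$, in Case I, and an absolute polynomial in $d$, $\beta$ and $\log n$ in Case II.
Finitely many such polynomials occur, and we choose $\delta\le1/400$ so that all of them are at most $n^{1/400}$.
To \emph{read} an item is to find $c_i$ by binary search, at a cost of $O(\beta)$ comparisons.

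After scaling the variables we have $u=\bone$.
Let $v_i=(M_i,-A_i)\in\RR^d$, where $M_i$ and $A_i$ are the $i$th columns.
For $y=(s,\lambda)\in\RR^r\times\RR^m$ define
\[
c_i(y)=c_i-v_i^\top y,\qquad g(y)=\tfrac12\|s\|^2-b^\top\lambda,\qquad F(y)=g(y)+\sum_i c_i(y)_+,
\]
where $t_+=\max\{t,0\}$.
Let $\chi_i(y)=1$ if $c_i(y)>0$, and $\chi_i(y)=0$ otherwise.
A vector $x\in[0,1]^n$ is optimal if and only if some $y$ satisfies
\begin{equation}\label{eqn:kkt}
\sum_i x_iv_i=\nabla g(y),\qquad x_i=\chi_i(y)\ \text{ whenever } c_i(y)\ne0 .
\end{equation}
Fix such a pair $(x^*,y^*)$ and put $F^*=F(y^*)$.
The optimal value of \eqref{eqn:problem} is $-F^*$.
The convex function $g(y)+\sum_i x_i^*c_i(y)$ has zero gradient at $y^*$, so
\begin{equation}\label{eqn:gap}
F(y)-\sum_i|\chi_i(y)-x_i^*|\,|c_i(y)|=g(y)+\sum_i x_i^*c_i(y)\ge F^* .
\end{equation}
Hence $F^*=\min F$, and every minimizer of $F$ satisfies \eqref{eqn:kkt} together with $x^*$.

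In Case II, call a rational number or vector \emph{short} if its bit length is $\lesssim1$.
We use the following standard fact.
If a convex quadratic with short coefficients attains its minimum on a polyhedron in at most $d+1$ variables defined by short inequalities, then it has a short minimizer.
Indeed, the optimality conditions need at most $d+1$ multipliers, and Cramer's rule applies.

We remove ties by adding a known small number $\varepsilon_i$ to each $c_i$, so that
\begin{equation}\label{eqn:generic}
\text{for every $(y,\theta)$, at most $d+1$ items satisfy } |c_i(y)|=\theta .
\end{equation}
If $d+2$ items satisfy this equation, a dependence among their vectors $(v_i,\pm1)$ gives a nontrivial linear equation for $\varepsilon$.
Over all inputs, at most $(2^{\beta+3}n)^{d+2}$ equations must be avoided.
Any grid with more than this many values per coordinate contains a suitable $\varepsilon$.

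The perturbation can be undone.
Let $\Delta$ be the least positive increase of the optimal value caused by fixing some variables at bounds, over all of the finitely many inputs, or $\Delta=1$ if there is no finite increase.
Take $\|\varepsilon\|_1<\Delta/2$.
Our algorithm will find a perturbed optimum in which all unread variables are at bounds.
Keeping those variables fixed and optimizing the others for the original $c$ gives a solution with error less than $\Delta$, hence with no error.
In Case II, the fact above, applied to the duals, gives $\log(1/\Delta)\lesssim1$.
So the $\varepsilon_i$ can be short with a common denominator.
From now on $c$, $x^*$ and $y^*$ refer to the perturbed problem.

The first lemma shows that two nearly optimal dual points settle most items whose coefficients change substantially between them.

\begin{lem}\label{lem:labels}
Suppose $F(y),F(y')\le F^*+\eta$, and let $\bar y=(y+y')/2$.
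\begin{enumerate}[(i)]
\item If $\omega>0$ and $I=\{i:|v_i^\top(y'-y)|\ge\omega\}$, then $\sum_{i\in I}|\chi_i(\bar y)-x_i^*|\le4\eta/\omega$.
\item If $\eta=0$, then $\sum_i|\chi_i(\bar y)-x_i^*|\le d+1$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $i\in I$.
If $\chi_i(\bar y)=1$, the larger of $c_i(y),c_i(y')$ exceeds $\omega/2$.
Otherwise the smaller is at most $-\omega/2$.
So at one of the two points $\chi_i$ equals $\chi_i(\bar y)$ and $|c_i(\cdot)|\ge\omega/2$.
Now add \eqref{eqn:gap} for $y$ and $y'$.

(ii) The point $\bar y$ minimizes $F$, so \eqref{eqn:kkt} and \eqref{eqn:generic} apply.
\end{proof}

The direction $y'-y$ will not be known in advance.
We therefore keep a \emph{pool} $P$ of items that dominates the set $T$ of \emph{unprocessed} items in every direction.
Put $p=10d^2$ and
\[
w(z)=\max_{i\in T}|v_i^\top z| .
\]
An item is \emph{heavy for $z$} if $|v_i^\top z|\ge w(z)/p$.
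Given a positive integer $L$, we \emph{fill} the pool as follows.
While $T\ne\emptyset$ and fewer than $L$ pool items are heavy for some $z$, we move an item attaining $w(z)$ from $T$ to $P$, and call $z$ its witness.
All choices follow a fixed rule, so the set of moved items is a function $\fil(P,T)$.

The pool stays small however unevenly the vectors $v_i$ are scaled.
The determinant argument in the proof is familiar from bounds on the eluder dimension \cite{RV}.

\begin{lem}\label{lem:pool}
Starting from $P=\emptyset$, any sequence of fillings and permanent deletions from the pool keeps $|P|\le pL$.
\end{lem}
\begin{proof}
Suppose $|P|>pL$, and set aside the $L$ oldest items.
Every other item entered a pool of size at least $L$.
Its witness therefore had $w(z)>0$, since otherwise all pool items would have been heavy.
Repeatedly select the newest remaining item, and discard the fewer than $L$ older items that were heavy for its witness when it entered.
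This selects at least $p$ items.

Number $p$ of them $1,\dots,p$ in order of entry, and scale their witnesses so that $v_j^\top z_j=1$.
Then $|v_i^\top z_j|<1/p$ for $i<j$, and $|v_i^\top z_j|\le1$ for $i>j$.
Choose a basis of maximum volume among $v_1,\dots,v_p$ and use it for coordinates on their span.
All coordinates of the vectors $v_i$ and of the functionals $z_j$ then lie in $[-1,1]$.

Put $\Sigma_j=I/(2d)+\sum_{i<j}v_iv_i^\top$.
We have $z_j^\top\Sigma_jz_j\le1/2+1/p\le1$, so the Cauchy--Schwarz inequality gives $v_j^\top\Sigma_j^{-1}v_j\ge1$.
Thus $\det\Sigma_{j+1}\ge2\det\Sigma_j$.
The eigenvalues of $\Sigma_{p+1}$ are at most $1/(2d)+pd$, so $2^p\le(1+2pd^2)^d$.
This says $2^{10d}\le1+20d^4$, which is false.
\end{proof}

\section{The algorithm}\label{sec:algorithm}

The algorithm processes the items in blocks, each consisting of the items added by one filling.
We use the parameters
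\[
h=\lceil n^{1/40}\rceil,\quad L=h^{36},\quad K=h^{35},\quad \rho=h^{34},\quad \mu=h^{23},\quad N=\lceil h^{9/2}\rceil .
\]

\subsection{The sample}

We first read a sample $S$ that contains each item independently with probability $1/h$.
For a set $X$ of items, put $\est(X)=h|X\cap S|$.

Let $\mathcal H$ consist of the sets $\{i:\alpha c_i+v_i^\top z+\gamma>0\}$, with $\alpha,\gamma\in\RR$ and $z\in\RR^d$, and their complements.
Then $|\mathcal H|=n^{O(d)}$.
Call a set \emph{simple} if it occurs in a sequence of at most $10N$ sets, each of which belongs to $\mathcal H$ or arises from two earlier sets by union, intersection, difference or $\fil$.
The sample is \emph{good} if
\begin{equation}\label{eqn:good}
\bigl|\est(X)-|X|\bigr|\le\mu\quad\text{for every simple set }X .
\end{equation}
The family of simple sets does not depend on $S$ and has $\exp(O(Nd\log n))$ members.
By Bernstein's inequality, a given set violates \eqref{eqn:good} with probability at most $2\exp(-h^5/3)$.
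So the sample is good with probability at least $1-1/n$.

The algorithm will have $O(h^4)$ rounds.
Each round updates its sets, including the sets of items with prediction or label $1$, by a bounded number of the operations above.
Every set estimated below is formed from these and at most $2N$ members of $\mathcal H$, and is simple.
Thus \eqref{eqn:good} applies although the sets are chosen adaptively.
In the lemmas of this section we assume that the sample is good.

Choose a box $Z=[-R,R]^d\times[0,R']$ such that, for every possible input, $y^*\in[-R,R]^d$ and $|c_i(y)|\le R'$ on $[-R,R]^d$.
In Case II we can take $y^*$, $R$ and $R'$ short.
Let $V$ be the vertex set of the subdivision of $Z$ by the hyperplanes $\theta=\pm c_i(y)$, $i\in S$.

Let $Y$ contain one point from each face of the arrangement of hyperplanes $c_i(y)=0$, $i\in S$, in $\RR^d$.
Then $|Y|=n^{O(d)}$.
The point $q^*\in Y$ in the face of $y^*$ has $\chi_i(q^*)=\chi_i(y^*)$ for all $i\in S$.
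By \eqref{eqn:good} and \eqref{eqn:generic},
\begin{equation}\label{eqn:expert}
\sum_i|\chi_i(q^*)-x_i^*|\le\mu+d+1 .
\end{equation}

\subsection{Screening a block}

Each block $B$ receives a guess $q\in Y$.
For $i\in B$ define the \emph{prediction} $\hat x_i$ and its \emph{violation} $e_i$ by
\[
\hat x_i=\chi_i(q),\qquad e_i(y)=(1-2\hat x_i)\,c_i(y).
\]
To \emph{screen} $B$, we choose thresholds $t_i^-\le v_i^\top q\le t_i^+$ and ask whether $c_i>t_i^+$ and whether $c_i<t_i^-$, stopping at a positive answer.
If both answers are negative, we read the item.
In every case we learn $\hat x_i$.
We ask about $t_i^+$ first if at least half of $B\cap S$ has prediction $1$, and about $t_i^-$ first otherwise.

A point $(y,\theta)$ \emph{exposes} item $i$ if $v_i^\top y-\theta>t_i^+$ or $v_i^\top y+\theta<t_i^-$.
Directly from the definitions,
\begin{equation}\label{eqn:unexposed}
e_i(y)<\theta\quad\text{if $i$ is screened, unread and not exposed by }(y,\theta).
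\end{equation}
Wide intervals $[t_i^-,t_i^+]$ force many reads, while narrow ones leave many items exposed.
We balance these effects by the following result.

\begin{thm}[Jiang, Munagala and Wang {\cite[Theorem 1]{JMW}}]\label{thm:committee}
Let finitely many candidates have positive weights, and let the weight of a committee (a set of candidates) be the sum of its members' weights.
Suppose each of $\nu\ge1$ voters has a complete and transitive preference over committees, and weakly prefers a committee to each of its subsets.
For every $K>0$ there is a committee $C$ of weight at most $K$ such that any committee of weight $K'>0$ is strictly preferred to $C$ by fewer than $32\nu K'/K$ voters.
\end{thm}

For $W\subseteq V$, let $B(W)$ be the set of $i\in B$ with $e_i(y)\ge\theta$ for some $(y,\theta)\in W$.

\begin{lem}\label{lem:screen}
The thresholds can be chosen from $B$, $q$ and the sample so that
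\begin{enumerate}[(i)]
\item screening reads at most $K+d+1$ items;
\item for every $W\subseteq V$ with $|W|\le N$, at most $64ph\,(|B(W)|+2\mu)$ items of $B$ are exposed by some point of $W$.
\end{enumerate}
\end{lem}
\begin{proof}
The candidates are the sets $W\subseteq V$ with $|W|\le N$.
The weight of $W$ is $\est(B(W))+\mu$, which is known and lies between $|B(W)|$ and $|B(W)|+2\mu$.
A committee defines thresholds
\[
t_i^+=\max\{v_i^\top q,\ v_i^\top y-\theta\},\qquad t_i^-=\min\{v_i^\top q,\ v_i^\top y+\theta\},
\]
where $(y,\theta)$ ranges over the points of its members.
Each $i\in B$ supplies two voters, one preferring larger $t_i^+$ and one preferring smaller $t_i^-$.
Use the committee $C$ given by Theorem~\ref{thm:committee}.

(i) If $v_i^\top q<c_i\le t_i^+$ or $t_i^-\le c_i<v_i^\top q$, then $i\in B(W)$ for some $W\in C$.
There are at most $K$ such items.
At most $d+1$ items have $c_i=v_i^\top q$.

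(ii) If a point of $W$ exposes $i$, one of the two voters of $i$ strictly prefers $\{W\}$ to $C$.
By Lemma~\ref{lem:pool} there are at most $2pL$ voters, and $L/K=h$.
\end{proof}

\subsection{A relaxed Lagrangian dual}

We maintain a set $U$ of screened items whose predictions are provisionally trusted.
All screened items outside $U$ will have been read.
For $\xi=(y,\theta)\in Z$ define
\[
G(\xi)=g(y)+\sum_{i\notin U}c_i(y)_+ +\sum_{i\in U}\hat x_ic_i(y)+\rho\theta+\sum_{i\in U}(e_i(y)-\theta)_+ .
\]
This convex function is the dual function obtained by adding the constraint $\sum_{i\in U}|x_i-\hat x_i|\le\rho$, with multiplier $\theta$.
The last two terms have the form used by Bertsimas and Sim \cite{BS}.
We minimize only over the known polytope
\[
\Pi=\conv\bigl\{(y,\theta)\in V:\ \est\{i\in U:e_i(y)>\theta\}\le2\rho\bigr\}.
\]
It is nonempty, since it contains the vertices with $\theta=R'$.

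\begin{lem}\label{lem:G}
The function $G$ has the following properties.
\begin{enumerate}[(i)]
\item $F(y)\le G(y,\theta)+n\theta$.
\item $\min_\Pi G\le F^*$.
\item If $\sum_{i\in U}|\hat x_i-x_i^*|\le\rho/2$, then $G(y,\theta)\ge F^*+\rho\theta/2$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Use $c_i(y)_+=\hat x_ic_i(y)+e_i(y)_+$, which also gives $G(y,0)=F(y)$.

(ii) Let $\theta^*\ge0$ be the least number for which at most $\rho$ items of $U$ have $e_i(y^*)>\theta^*$.
The function $G(y^*,\cdot)$ decreases on $[0,\theta^*]$, so $G(y^*,\theta^*)\le F^*$.
Consider the face of the subdivision of $Z$ that contains $(y^*,\theta^*)$ in its relative interior.
A sampled item with $e_i(y)>\theta$ at a vertex of this face also has $e_i(y^*)>\theta^*$.
The estimate at each vertex is therefore at most $\rho+\mu\le2\rho$, and $(y^*,\theta^*)\in\Pi$.

(iii) Put $\gamma_i=|\hat x_i-x_i^*|\in[0,1]$.
Then $(e_i(y)-\theta)_+\ge\gamma_i(e_i(y)-\theta)$ and $\hat x_ic_i(y)+\gamma_ie_i(y)=x_i^*c_i(y)$.
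Hence $G(y,\theta)\ge g(y)+\sum_ix_i^*c_i(y)+\rho\theta/2$, and \eqref{eqn:gap} applies.
\end{proof}

Obtain $\tilde G$ from $G$ by dropping the constant $\sum_{i\in U}\hat x_ic_i$ and replacing $\sum_{i\in T}c_i(y)_+$ by $h\sum_{i\in T\cap S}c_i(y)_+$.
The only unknown terms of $\tilde G$ are the terms $(e_i(y)-\theta)_+$ of unread items.
To \emph{probe} a point of $\Pi$ is to read all items of $U$ that it exposes.
By \eqref{eqn:unexposed}, the terms that remain unknown then vanish near that point.

\begin{lem}\label{lem:search}
Let $f$ be $\tilde G$ plus a known linear function, with short coefficients in Case II.
A minimizer of $f$ on $\Pi$ can be found with $\lesssim1$ probes.
\end{lem}
\begin{proof}
\emph{Case I.}
Call one point better than another if its pair $(f(\xi),\|\xi\|^2)$ is lexicographically smaller.
The points better than a given point form a convex set.
We show by induction on $j$ that the best point $\xi^*$ of a $j$-dimensional polytope $\Pi'\subseteq\Pi$ can be found with $O(\log^jn)$ probes.
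This is trivial for $j=0$.

First we find the position of $\xi^*$ relative to a hyperplane $H$.
It is known if $H$ contains or misses $\Pi'$.
Otherwise find the best point $\xi_H$ of $\Pi'\cap H$ by induction and probe it.
If $\xi^*\ne\xi_H$, then $\Pi'$ has better points arbitrarily near $\xi_H$, and by convexity all of them lie on the same side of $H$ as $\xi^*$.
So the probe decides the position.

Megiddo \cite{Meg} shows that, in fixed dimension, a constant number of such hyperplane queries determine the position of an unknown point relative to a constant fraction of any given finite set of hyperplanes.
Thus $O(\log n)$ queries find the face $\sigma$ containing $\xi^*$ in the arrangement of the hyperplanes $v_i^\top y\mp\theta=t_i^\pm$, $i\in U$.
All points of $\sigma$ expose the same items.
One probe in $\sigma\cap\Pi'$ therefore determines $f$ on this set, and with it $\xi^*$.

\emph{Case II.}
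We use centerpoint cuts, as in \cite{BO}.
The polytope $\Pi$ and the quadratic pieces of $f$ have short descriptions.
Hence some minimizer lies in a known finite set $X\subseteq\Pi$ with $\log|X|\lesssim1$.
By the centerpoint theorem there is $\xi\in\conv X$ such that every closed halfspace containing $\xi$ contains at least $|X|/(d+2)$ points of $X$.
Probe $\xi$ to obtain $f(\xi)$ and a subgradient $\zeta$.
Delete from $X$ all $\xi'$ with $\zeta^\top(\xi'-\xi)\ge0$, noting that they satisfy $f(\xi')\ge f(\xi)$.
After $\lesssim1$ repetitions $X$ is empty, and the best probed point is a minimizer.
\end{proof}

Next we find two nearly optimal points whose error is controlled by their own distance in the seminorm $w$.

\begin{lem}\label{lem:pair}
If $T\ne\emptyset$, then with $\lesssim1$ probes we can find $\xi=(y,\theta)$ and $\xi'=(y',\theta')$ in $\Pi$ such that
\[
G(\xi),\,G(\xi')\le F^*+\tau,\qquad\text{where }\ \tau=10d\mu\,w(y'-y).
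\]
\end{lem}
\begin{proof}
The difference $G-\tilde G$ depends only on $y$.
Along a line with direction $z$, its derivative is almost everywhere
\[
\sum_{i\in T,\ c_i(y)>0}(h\,\mathbf 1_{i\in S}-1)\,v_i^\top z .
\]
Write $v_i^\top z=\int_0^{w(z)}(\mathbf 1_{v_i^\top z>t}-\mathbf 1_{v_i^\top z<-t})\,dt$.
By \eqref{eqn:good}, the derivative is at most $2\mu w(z)$ in absolute value.

Choose a basis of maximum volume among the $v_i$, $i\in T$ (a barycentric spanner \cite{AK}).
Let $w_0(z)$ be the maximum of $|v_i^\top z|$ over this basis, or zero if the basis is empty.
Then $w_0\le w\le dw_0$.
With $\kappa=2d\mu$, the function $G-\tilde G$ changes by at most $\kappa w_0(z)$ when $y$ moves by $z$.

Let $\xi$ minimize $\tilde G$ on $\Pi$.
Let $\xi'$ minimize $\tilde G(\xi')-2\kappa w_0(y'-y)$ on $\Pi$, which takes at most $2d$ applications of Lemma~\ref{lem:search}.
Let $\xi^\circ=(y^\circ,\theta^\circ)$ minimize $G$ on $\Pi$, and put $\omega=w_0(y'-y)$ and $\omega^\circ=w_0(y^\circ-y)$.
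Since $\tilde G(\xi^\circ)-\tilde G(\xi)\le\kappa\omega^\circ$, we have
\[
-2\kappa\omega\le\tilde G(\xi')-\tilde G(\xi)-2\kappa\omega\le\tilde G(\xi^\circ)-\tilde G(\xi)-2\kappa\omega^\circ\le-\kappa\omega^\circ .
\]
So $\omega^\circ\le2\omega$ and $\tilde G(\xi')-\tilde G(\xi)\le2\kappa\omega$.
By Lemma~\ref{lem:G}(ii),
\[
G(\xi)\le G(\xi^\circ)+\kappa\omega^\circ\le F^*+2\kappa\omega,\qquad G(\xi')\le G(\xi)+3\kappa\omega\le F^*+5\kappa\omega .
\]
Finally, $5\kappa\omega\le\tau$.
\end{proof}

\subsection{The two phases}

An item that leaves the pool receives a \emph{label}, which is an estimate of $x_i^*$ from Lemma~\ref{lem:labels}.
The labels guide the later guesses by the exponential weights rule \cite{FS}.
Let $D(q)$ be the set of labelled items whose label differs from $\chi_i(q)$.
The method is stated as Algorithm~\ref{alg:main}, where to \emph{abort} means to read all items and solve the problem directly.

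\begin{algorithm}
\caption{Solving problem \eqref{eqn:problem} by comparisons.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw and read $S$. Set $T=\{1,\dots,n\}$ and $P=U=\emptyset$.
\LOOP[Phase I]
\STATE Move the block $B=\fil(P,T)$ from $T$ to $P$.
\STATE Draw $q\in Y$ with probability proportional to $\exp(-\est(D(q))/(pL))$.
\STATE Screen $B$ with guess $q$ as in Lemma~\ref{lem:screen}, and add $B$ to $U$.
\STATE If $T=\emptyset$, leave the loop.
\STATE Compute $\xi,\xi',\tau$ by Lemma~\ref{lem:pair}, and test whether $\max\{\theta,\theta'\}\le2\tau/\rho$.\label{step:test}
\STATE If the test fails, \emph{reset}: read $U\cap P$, delete it from $U$, and repeat step~\ref{step:test}. If the test fails again, abort.
\STATE Probe $\xi$ and $\xi'$.
\STATE Remove from $P$ every item $i$ that is heavy for $y'-y$, and label it $\chi_i((y+y')/2)$. If its label differs from $\hat x_i$, delete it from $U$.\label{step:label}
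\ENDLOOP
\STATE (Phase II) Read $U\cap P$ and delete it from $U$.
\STATE Find a minimizer $(y,\theta)$ of $\tilde G$ on $\Pi$ and probe it.
\STATE If $\theta=0$ and some $x\in[0,1]^n$ satisfies \eqref{eqn:kkt} with $y$, undo the perturbation and return the solution. Otherwise abort.
\end{algorithmic}
\end{algorithm}

Every round except the last labels at least $L$ items, so there are at most $h^4+1$ rounds.

\begin{lem}\label{lem:correct}
The labels in step~\ref{step:label} are known, and an unread item always receives the label $\hat x_i$.
The sum of $|\text{label of }i-x_i^*|$ over all labelled items is at most $\rho/4$.
The algorithm does not abort.
\end{lem}
\begin{proof}
Suppose the test is passed, and write $w=w(y'-y)$.
Let $i$ be an unread heavy pool item.
By \eqref{eqn:unexposed}, both $e_i(y)$ and $e_i(y')$ are less than $2\tau/\rho=20dw/h^{11}\le w/(2p)$.
They differ by at least $w/p$, so their mean is negative.
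Thus the label is $\hat x_i$.
The labels of read items can be computed directly.

By Lemmas~\ref{lem:G}(i) and~\ref{lem:pair}, both $F(y)$ and $F(y')$ are at most $F^*+3h^6\tau$.
Apply Lemma~\ref{lem:labels}(i) with $\omega=w/p$, or part (ii) if $w=0$.
The label error of the round is at most $120dp\,h^{29}$.
Over all rounds it is $\lesssim h^{33}$, and hence at most $\rho/4$.

Every item of $U\setminus P$ has a label equal to its prediction.
Therefore
\begin{equation}\label{eqn:trusted}
\sum_{i\in U\setminus P}|\hat x_i-x_i^*|\le\rho/4 .
\end{equation}
After a reset $U\cap P$ is empty, so Lemmas~\ref{lem:G}(iii) and~\ref{lem:pair} show that the repeated test is passed.

In Phase II the set $T$ is empty, so $G-\tilde G$ is constant.
By \eqref{eqn:trusted} and Lemma~\ref{lem:G}, $F^*+\rho\theta/2\le G(y,\theta)\le F^*$.
Hence $\theta=0$, the point $y$ minimizes $F$, and $x^*$ satisfies \eqref{eqn:kkt} with $y$.
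\end{proof}

\begin{lem}\label{lem:learning}
The total prediction error $E=\sum_i|\hat x_i-x_i^*|$ satisfies $\EE E\lesssim h^{36}$.
\end{lem}
\begin{proof}
Let $B_t$ be the block of round $t$, and put $\ell_t(q)=\sum_{i\in B_t}|\chi_i(q)-x_i^*|\le pL$.
Every item of an earlier block is labelled or is still in the pool.
So in round $t$
\[
\Bigl|\est(D(q))-\sum_{j<t}\ell_j(q)\Bigr|\le\mu+\rho/4+pL\le2pL .
\]
The algorithm therefore draws $q$ with probability at most $e^4\pi_t(q)$, where
\[
\pi_t(q)=\Phi_t^{-1}\exp\Bigl(-\sum_{j<t}\ell_j(q)/(pL)\Bigr)
\]
and $\Phi_t$ is the normalizing sum.
Put $\bar\ell_t=\sum_q\pi_t(q)\ell_t(q)$.
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\Phi_{t+1}\le\Phi_t\exp(-\bar\ell_t/(2pL))$.
Now $\Phi_1=|Y|$, and \eqref{eqn:expert} gives $\Phi_t\ge\exp(-(\mu+d+1)/(pL))$ for all $t$.
Thus, in every run,
\[
\sum_t\bar\ell_t\le2pL\ln|Y|+2(\mu+d+1)\lesssim h^{36}.
\]
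Each block is fixed before its guess is drawn, so $\EE E\le e^4\,\EE\sum_t\bar\ell_t$.
\end{proof}

\begin{lem}\label{lem:reads}
The expected number of items read is $\lesssim h^{39}$.
\end{lem}
\begin{proof}
The sample has $O(h^{39})$ items.
By Lemma~\ref{lem:screen}(i), screening reads $O(h^4K)=O(h^{39})$ items.

Let $X$ be the set of items ever deleted from $U$.
If the test fails, Lemmas~\ref{lem:G}(iii) and~\ref{lem:pair} show that the prediction error on $U$ exceeds $\rho/2$.
By \eqref{eqn:trusted}, the error on $U\cap P$ then exceeds $\rho/4$.
These items leave $U$ permanently, so there are at most $4E/\rho$ resets.
Each reset, and the start of Phase II, deletes at most $pL$ items.
Step~\ref{step:label} deletes at most $E+\rho/4$ items in total.
Lemma~\ref{lem:learning} now gives $\EE|X|\lesssim h^{38}$.

It remains to count the items read by the $\lesssim h^4$ probes.
By Carath\'eodory's theorem, each probed point is a convex combination of at most $d+2$ vertices of the current polytope $\Pi$.
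We say that the probe \emph{uses} these vertices.
An item exposed by the point is exposed by one of them.
Let $W_t$ be the set of vertices used after $B_t$ was screened.
Then $|W_t|\le N$.

When a vertex $(y,\theta)$ is used, at most $2\rho+\mu+d+1\le3\rho$ items of the current set $U$ have $e_i(y)\ge\theta$.
An item of $B_t\setminus X$ belongs to $U$ at all times after its screening.
Hence
\[
\sum_t|B_t(W_t)|\lesssim|X|+h^4\rho .
\]
By Lemma~\ref{lem:screen}(ii), the expected number of items read by probes is $\lesssim h(\EE|X|+h^4\rho+h^4\mu)\lesssim h^{39}$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $\delta>0$ such that, in Cases I and II, Algorithm~\ref{alg:main} always returns an optimal solution of \eqref{eqn:problem}.
For every input, its expected number of comparisons is at most
\[
n+\EE\min\{k,n-k\}+O(n^{0.98})\le\tfrac32n+O(n^{0.98}),
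\]
where $k$ is the number of variables at their upper bounds in the returned solution.
\end{thm}
\begin{proof}
Suppose the algorithm does not abort.
After the last probe, \eqref{eqn:unexposed} gives $e_i(y)<0$ for every unread item.
So \eqref{eqn:kkt} can be checked from the answers received, and it forces $x_i=\hat x_i$ on the unread items.
The returned solution is therefore optimal whether or not the sample is good.
Every run uses $O(n\beta)$ comparisons, so bad samples contribute $O(\beta)$ to the expectation.

Now let the sample be good.
Screening asks one question about every item.
It asks a second question only if the item is read or its prediction differs from the sample majority of its block.
If $B_t$ has $k_t$ predictions equal to $1$, then by \eqref{eqn:good} there are at most $\min\{k_t,|B_t|-k_t\}+2\mu$ items of the latter kind.
The sum of these minima is at most $\min\{\hat k,n-\hat k\}$, where $\hat k=\sum_tk_t$.
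Moreover, $|\hat k-k|$ is at most the number of items read.
By Lemma~\ref{lem:reads}, the expected excess over $n+\min\{k,n-k\}$ is $\lesssim\beta h^{39}$.
This is $O(n^{0.98})$ by the choice of $\delta$.
\end{proof}

\section{A lower bound}\label{sec:lower}

Theorem~\ref{thm:main} is already sharp on the instances of R1QKP that encode selection.
The bound of Cunto and Munro \cite{CM} concerns comparisons between two coefficients, so our model needs its own proof.

\begin{thm}\label{thm:lower}
Fix $\alpha\in(0,1)$ and put $k=\lfloor\alpha n\rfloor$.
Consider R1QKP with $a=u=\bone$ and $b=k$, where the $c_i$ are independent and uniform on $\{1,\dots,n^3\}$.
Suppose a randomized algorithm always returns an optimal solution, and learns $c$ through yes/no questions that each concern one coefficient.
Then it asks at least $n+\min\{k,n-k\}-o(n)$ questions on average.
\end{thm}
\begin{proof}
By fixing the random choices we may assume that the algorithm is deterministic.
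Let $s_i$ be the $k$th largest of the $c_j$, $j\ne i$.
Call $i$ \emph{regular} if these $c_j$ are distinct and $|s_i/n^3-(1-\alpha)|\le n^{-1/3}$.
This has probability $1-o(1)$.

Fix the other coefficients so that $i$ is regular.
With probability $1-O(n^{-2})$, the value $c_i$ differs from all of them, and the output is then the indicator vector of the $k$ largest coefficients.
The output must stay optimal if $c_i$ is replaced by any value consistent with the answers.
The set of these values is therefore \emph{one-sided}, meaning that it lies in $[1,s_i]$ or in $[s_i,n^3]$.

The whole range is not one-sided, so some question about $c_i$ is asked.
The first such question depends only on the other coefficients and splits the range into two parts.
Call $i$ \emph{lucky} if both parts are one-sided.
If $i$ is not lucky, the first question is the only one with probability at most $\max\{\alpha,1-\alpha\}+o(1)$.

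If $i$ is regular and lucky, the parts are $[1,t]$ and $[t+1,n^3]$ with $s_i\in\{t,t+1\}$.
Then $t/n^3=1-\alpha+o(1)$, and the number of $j\ne i$ with $c_j>t$ is $k-1$ or $k$.
Condition on the history before the question and on the values of all coefficients examined so far.
This fixes $t$, and the unexamined coefficients remain independent and uniform.
If at least $\sqrt n$ of them are different from $c_i$ in index, the binomial distribution gives the required count probability $O(n^{-1/4})$.
At most $\sqrt n+1$ items are first examined later than this.
So the expected number of regular lucky items is $o(n)$.

The expected number of questions is therefore at least $2n-\max\{\alpha,1-\alpha\}\,n-o(n)$, which is the stated bound.
\end{proof}

\section{Conclusions}

We showed that $3n/2+o(n)$ expected comparisons are sufficient, and in the worst case necessary, to solve the continuous rank-one quadratic knapsack problem exactly.
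The bound persists for all fixed ranks and numbers of constraints with real data, and for polynomially growing ones with integer data.
If each coefficient is held by a different agent, it is the optimal number of bits that the agents must send to a coordinator.

Two questions remain open.
First, our analysis does not give a polynomial running time, mainly because the committee in Lemma~\ref{lem:screen} is chosen from a very large set of candidates.
We do not know whether the same number of comparisons can be reached efficiently.
Second, we do not know how large $d$ may be.
Some restriction is needed, since for $M=I$, $m=0$ and $u=2^\beta\bone$ the optimal solution reveals every nonnegative $c_i$.

\end{document}
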